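\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\usepackage{booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Hyp}{\mathbb{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bp}{\overline{p}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Rad}{Rad}

\title{A sharp tree-graph inequality for graph processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Latent geometry creates short cycles in a sparse random graph. We determine how many it can create in the presence of symmetry. Suppose that the intensity measure and the connection kernel of a Poisson graph process are invariant under a proper action of a connected, amenable, unimodular Lie group of noncompact dimension $n$, such as $\R^n$. We prove that the density of every connected graph is at most a weighted sum of the densities of its spanning trees. The weights are probabilities for branched polymers in $\R^{n+2}$, and Gilbert's graph in $\R^n$ attains equality. The action need not be transitive, so vertex marks and heterogeneous degrees are allowed. On a noncompact Riemannian manifold with such a group acting transitively by isometries, the supremum of every connected subgraph density over invariant kernels of given mean degree is its value in Gilbert's graph. For hyperbolic space $\Hyp^d$ we place the supremum between the Gilbert values in dimensions $d$ and $d-1$, without determining it. We also extend the Brascamp--Lieb--Luttinger inequality for graphs to unimodular second countable locally compact groups that contain a closed subgroup of the above kind.
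\end{abstract}

\noindent\textbf{Keywords:} Random connection models, subgraph counts, homogeneous manifolds, branched polymers, rearrangement inequalities

\medskip
\noindent\textbf{2020 Mathematics Subject Classification:} Primary 05C80, 60D05; secondary 26D15, 22E30, 82B21.

\section{Introduction}

In a \textit{Poisson graph process}, the vertices are the points of a Poisson process on a latent space $S$, and two points $x,y$ are joined with probability $W(x,y)$. If the model is homogeneous, its degree law is Poisson and says nothing about the shape of $S$. The geometry becomes visible through subgraphs that contain cycles.

\citet{RW} made this precise for triangles. For the threshold model on a homogeneous Riemannian manifold they isolated the \textit{clustering tendency}, the probability that two neighbours of a vertex are adjacent, and showed that it is smaller in hyperbolic than in Euclidean space. Their comparison concerns two geometries, one kernel and one subgraph. It leads to an extremal problem: once the degrees are prescribed, how many copies of a given graph $F$ can a latent geometry produce?

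We solve this problem, for all connected graphs and all invariant kernels, on homogeneous manifolds whose group of symmetries is amenable and unimodular. One model gives the answer for every $F$. It is the graph of \citet{Gilbert} in $\R^n$, in which points are joined when their distance is below a threshold. Here $n$ is the number of noncompact directions of the manifold.

The solution follows from an inequality that does not require homogeneity. Let $t_x(F,W)$ be the density of copies of $F$ rooted at $x\in S$. If the model is invariant under a proper action of a connected, amenable, unimodular Lie group with $n$ noncompact directions, then
\begin{equation}\label{EqIntro}
 t_x(F,W)\le \sum_{T\text{ spanning tree of }F}\lambda^n_T\; t_x(T,W).
\end{equation}
To obtain $\lambda_T^n$, embed $T$ in $\R^{n+2}$ using independent uniform unit vectors as edges. Then $\lambda^n_T$ is the probability that all the other edges of $F$ have length at most one. For Gilbert's graph in $\R^n$, \eqref{EqIntro} is an equality.

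\subsection{Contributions}

\begin{enumerate}[label=(\roman*)]
\item \textbf{The tree-graph inequality.} We prove \eqref{EqIntro} under the stated symmetry assumption, allowing a different kernel on each edge (Theorem~\ref{ThmMain}). The kernels need only be measurable, invariant and $[0,1]$-valued. In particular, the theorem covers all translation-invariant random connection models on $\R^n$ with independent vertex marks.

\item \textbf{Extremality of Gilbert's graph.} Let a connected, amenable, unimodular Lie group of isometries act transitively on a noncompact manifold. The supremum of every normalised subgraph density over invariant kernels is the Gilbert value in the noncompact dimension $n$ (Theorem~\ref{ThmManifold}). If we assume only that the semisimple quotient of the group has finite centre, the supremum lies between the Gilbert values in dimensions $n$ and $n-1$. We do not close this gap.

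\item \textbf{Rearrangement on groups.} We prove a Brascamp--Lieb--Luttinger inequality for graphs on every unimodular second countable locally compact group with a closed, connected, noncompact, amenable, unimodular Lie subgroup (Corollary~\ref{CorRearrangement}).

\item \textbf{Dimension and shape.} The normalised density in Gilbert's graph of every connected graph with a cycle decreases strictly with the dimension (Corollary~\ref{CorDimension}). Among freely rotating hard particles with a given second virial coefficient, balls maximise the modulus of every connected Mayer integral (Section~\ref{SubsectionEuclid}).
\end{enumerate}

\subsection{Literature}

We use the terminology of \citet{RW}. For background on geometric graphs and Poisson processes, see \citet{Penrose} and \citet{LP}. The clustering coefficient of Gilbert's graph was computed by \citet{DC}. \citet{FGKS} use the decay of clustering with dimension to test the dimension of geometric inhomogeneous random graphs, and \citet{Krioukov} discusses when clustering indicates latent geometry. These works concern particular ensembles, whereas \eqref{EqIntro} holds for all kernels with a given symmetry.

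For unmarked translation-invariant kernels on $\R^n$, the extremality of balls is a case of the rearrangement inequality of \citet{Rogers} and \citet{BLL}. It is the closest predecessor of our result, and applying it fibre by fibre also treats simply connected unimodular solvable groups. When there are marks or compact directions, symmetrisation produces balls whose radii depend on the marks. It does not compare the resulting model with Gilbert's graph. The linear form of \eqref{EqIntro} supplies that comparison, because it can be averaged over marks.

On nonabelian groups, induction along normal subgroups goes back to \citet{McCrudden}, and \citet{JTZ} identified the role of the noncompact dimension in the Brunn--Minkowski inequality. \citet{Satomi} compares convolutions on unimodular groups with convolutions on the line; this corresponds to the triangle and $n=1$. Sharp Young inequalities and Brascamp--Lieb constants on groups are studied by \citet{WY} and \citet{CLL}. Such $L^p$ bounds are in general not sharp for indicator functions, even on $\R^n$. The logarithmic Brunn--Minkowski inequality, proved in a recent preprint \citep{OpenAI}, can be combined with symmetrisation to give another approach when the group is $\R^n$. We use neither of these tools.

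The identity behind the equality case of \eqref{EqIntro} is an instance of the dimensional reduction of \citet{BI}. \citet{KW} proved its planar form by varying edge lengths and collecting the trees that close up to the same cycle. We borrow this device, and use it in higher dimensions to obtain a variational principle. The use of monotone transport one coordinate at a time follows \citet{Knothe}; see \citet{Barthe} for its application to convolution inequalities. The name of \eqref{EqIntro} alludes to the tree-graph bound of \citet{OPenrose}, which concerns alternating sums over connected graphs.

\subsection{Outline}

Section~\ref{SectionSetting} fixes the setting and states the main theorem. Section~\ref{SectionPolymers} proves two inequalities for the polymer weights, and Section~\ref{SectionProof} combines them in an induction on the group. Section~\ref{SectionManifolds} treats homogeneous manifolds. Section~\ref{SectionApplications} gives applications.

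\section{Graph Processes with Symmetry}\label{SectionSetting}

\subsection{Foundations}

Throughout, $F$ is a connected simple graph with vertex set $\{0,1,\dots,k\}$, where $k\ge1$, and with edge set $E$. The vertex $0$ is the root, and each edge $e=(i,j)$ has an arbitrary fixed orientation. The letter $T$ always denotes a spanning tree of $F$, identified with its edge set. For $a=(a_e)_{e\in E}$ we write $a^T\coloneqq\prod_{e\in T}a_e$, with the convention $0\cdot\infty=0$.

For $x=(x_1,\dots,x_k)\in(\R^N)^k$ we put $x_0\coloneqq0$, and $x_e\coloneqq x_j-x_i$ for $e=(i,j)$. For each $T$, the map $x\mapsto(x_e)_{e\in T}$ is a linear bijection that preserves Lebesgue measure. We will often specify $x$ through these coordinates.

Let $S$ be a Polish space with a $\sigma$-finite Borel measure $\mu$. For a family $W=(W_e)_{e\in E}$ of measurable functions $W_e:S^2\to[0,1]$, the \textit{density of $F$ at $x_0\in S$} is
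\[
 t_{x_0}(F,W)\coloneqq\int_{S^k}\prod_{e=(i,j)\in E}W_e(x_i,x_j)\,\mu(dx_1)\cdots\mu(dx_k).
\]
The density $t_{x_0}(T,W)$ is obtained by restricting the product to $T$.

The main case is that all $W_e$ equal one symmetric connection kernel, also denoted by $W$. If $\mu$ is diffuse, take the Poisson graph process with intensity $\delta\mu$ and kernel $W$, and add a vertex at $x$. Let $N_x(F)$ count the injective homomorphisms of $F$ into this graph that send the root to $x$. The multivariate Mecke equation \citep[Theorem~4.4]{LP} gives\begin{equation}\label{EqMecke}
 \E[N_x(F)]=\delta^k\,t_x(F,W).
\end{equation}

We recall some structure theory; see \citet{Hochschild}. In a connected Lie group $\Gamma$, every compact subgroup lies in a maximal one $K$, and there is a diffeomorphism $\Gamma\cong\R^n\times K$ compatible with right multiplication by $K$. The number $n=n(\Gamma)$ is the \textit{noncompact dimension}. For a closed connected normal subgroup $H$,
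\begin{equation}\label{EqAdditive}
 n(\Gamma)=n(H)+n(\Gamma/H).
\end{equation}
The group $\Gamma$ is amenable exactly when its quotient by the solvable radical $\Rad\Gamma$ is compact. It is unimodular when its Haar measure is invariant on both sides, and hence under inversion.

\begin{definition}\label{DefAdmissible}
A Lie group $\Gamma$ is admissible if it is connected, amenable and unimodular. A measurable action of $\Gamma$ on $(S,\mu)$ is proper if it preserves $\mu$ and there is a measurable $\psi:S\to[0,\infty)$ with
\[
 \int_\Gamma\psi(\gamma x)\,d\gamma=1\qquad\text{for all }x\in S.
\]
A function $W$ on $S^2$ is invariant if $W(\gamma x,\gamma y)=W(x,y)$ for all $\gamma,x,y$.
\end{definition}

Admissible groups include $\R^n$, all connected nilpotent Lie groups, the group $\mathrm{Sol}$, and the group of orientation-preserving rigid motions. A function $\psi$ exists when $\Gamma$ acts on the first factor of $S=\Gamma\times Y$. It also exists for every continuous, topologically proper action on a second countable locally compact space \citep[Chapter~VII, \S2.4]{Bourbaki}. This covers closed groups of isometries of a connected Riemannian manifold, and closed subgroups acting on a group by translation.

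\subsection{The tree-graph inequality}

\begin{definition}\label{DefWeights}
Let $n\ge0$ and $r\in(0,\infty)^E$. For a spanning tree $T$, choose $X\in(\R^{n+2})^k$ so that the vectors $X_e$, $e\in T$, are independent and $X_e$ is uniform on the sphere of radius $r_e$. The polymer weight of $T$ is
\[
 \lambda^n_T(r)\coloneqq\Prob\bigl(|X_f|\le r_f\text{ for all }f\in E\setminus T\bigr).
\]
We write $\lambda_T^n$ when all radii equal one, and set $\bp_n(F)\coloneqq\sum_T\lambda^n_T$.
\end{definition}

Since $F$ is simple, each $X_f$ with $f\notin T$ is a sum of at least two independent vectors, uniform on spheres in a space of dimension at least two. Its norm therefore has no atoms. We refer to this fact as the \textit{absence of ties}.

\begin{theorem}[Tree-graph inequality]\label{ThmMain}
Let an admissible group $\Gamma$ of noncompact dimension $n$ act properly on $(S,\mu)$, and let $W_e:S^2\to[0,1]$, $e\in E$, be measurable and invariant. Then, for all $x\in S$ and $r\in(0,\infty)^E$,
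\[
 t_x(F,W)\le\sum_T\lambda^n_T(r)\,t_x(T,W).
\]
Equality holds for $S=\Gamma=\R^n$ with Lebesgue measure and $W_e(x,y)=\mathbf 1\{|x-y|\le r_e\}$.
\end{theorem}

The equality case identifies $\bp_n(F)$. If $W$ is the kernel of Gilbert's graph in $\R^n$ and $V$ is the volume of a connection ball, then $t_x(F,W)=\bp_n(F)V^k$.

\section{Branched Polymers}\label{SectionPolymers}

This section concerns the sums
\[
 \Phi_n(r,a)\coloneqq\sum_T\lambda_T^n(r)\,a^T,\qquad r,a\in(0,\infty)^E.
\]
We first minimise $\Phi_n$ over the radii. We then show how to integrate weights of dimension $n-1$ so that the result is bounded by weights of dimension $n$.

\subsection{A variational principle}

Let $\omega_n$ be the volume of the unit ball in $\R^n$, and write $a^{1/n}\coloneqq(a_e^{1/n})_{e\in E}$. Parts (i) and (ii) below follow from \citet{BI}. We include their proofs because they come from the same calculation as part (iii).

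\begin{proposition}\label{PropVariational}
Let $r,a\in(0,\infty)^E$ and $n\ge1$. Then
\begin{enumerate}[label=(\roman*)]
\item $\sum_T\lambda^0_T(r)=1$;
\item $\sum_T\lambda^n_T(r)\prod_{e\in T}(\omega_nr_e^n)=\vol\{x\in(\R^n)^k:|x_e|\le r_e\text{ for all }e\in E\}$;
\item $\Phi_n(a^{1/n},a)\le\Phi_n(r,a)$.
\end{enumerate}
\end{proposition}

\begin{proof}
We first differentiate a smoothed version of $\Phi_n$, allowing $n=0$. Let $\chi:[0,\infty)\to[0,1]$ be smooth and nonincreasing, equal to $1$ on $[0,1]$ and to $0$ on $[1+\eta,\infty)$. Choose $\beta>0$ so that $\varphi(y)\coloneqq-\beta\chi'(|y|^2)$ is a probability density on $\R^{n+2}$. Define
\[
 \Phi^\chi(r)\coloneqq\sum_Ta^T\,\E\prod_{f\notin T}\chi\bigl(|X_f|^2/r_f^2\bigr).
\]
In the term indexed by $T$ we take $X_e=r_eY_e$ for $e\in T$, with the $Y_e$ independent and of density $\varphi$. The function $\Phi^\chi$ is smooth. By the absence of ties, $\Phi^\chi(r)\to\Phi_n(r,a)$ for each $r$ as $\eta\to0$.

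For each cycle $C$ of $F$, choose a direction of traversal. Let $\varepsilon_e=1$ if $e\in C$ is traversed along its orientation, and $\varepsilon_e=-1$ otherwise. For $v\in\R^E$ put
\[
 H_C(v,x)\coloneqq\sum_{e\in C}\varepsilon_ev_ex_e\in\R^{n+2}.
\]
Since $C$ is closed, $H_C(\mathbf 1,x)=0$, where $\mathbf 1$ is the constant vector.

Let $r=r(s)$ be a smooth path and set $v_e\coloneqq\dot r_e/r_e$. Fix $T$ and $f\notin T$, and let $C$ be the cycle in $T\cup\{f\}$. We have $\dot X_e=v_eX_e$ for $e\in T$. Differentiating $H_C(\mathbf 1,X)=0$ therefore gives $\dot X_f-v_fX_f=-\varepsilon_fH_C(v,X)$, and so
\begin{equation}\label{EqOneEdge}
 \frac{d}{ds}\chi\bigl(|X_f|^2/r_f^2\bigr)
 =\frac{2}{\beta}\,r_f^{-2}\varphi(X_f/r_f)\,\bigl\langle\varepsilon_fX_f,\,H_C(v,X)\bigr\rangle.
\end{equation}
Write $A_e(x)\coloneqq a_er_e^{-n-2}\varphi(x_e/r_e)$ and $w_e\coloneqq r_e^n/a_e$. The law of $X$, multiplied by $a^T$, has density $\prod_{e\in T}A_e$. Moreover, $r_f^{-2}\varphi(x_f/r_f)=w_fA_f(x)$.

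We now collect the pairs $(T,f)$ with the same union $U=T\cup\{f\}$. The set $U$ is a connected spanning subgraph with exactly one cycle $C(U)$, and $f$ can be any edge of that cycle. Summing \eqref{EqOneEdge} gives
\begin{equation}\label{EqDerivative}
 \frac{d}{ds}\Phi^\chi(r)=\frac2\beta\sum_U\int_{(\R^{n+2})^k}
 \bigl\langle H_{C(U)}(w,x),H_{C(U)}(v,x)\bigr\rangle
 \prod_{e\in U}A_e(x)\prod_{e\notin U}\chi\Bigl(\frac{|x_e|^2}{r_e^2}\Bigr)\,dx.
\end{equation}

For (i), take $n=0$ and $a=\mathbf 1$. Then $w=\mathbf 1$, so \eqref{EqDerivative} vanishes along every path. Hence $\sum_T\lambda_T^0(r)$ does not depend on $r$. To evaluate it, let the radii be distinct powers of a number $L>k$. In the minimum spanning tree, each $f\notin T$ has a radius exceeding the sum of the other radii on its cycle, so $\lambda^0_T(r)=1$. In any other tree, some $f\notin T$ does not have the largest radius on its cycle. That largest radius exceeds the sum of all the others on the cycle, which forces $|X_f|>r_f$. Thus $\lambda^0_T(r)=0$.

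For (ii), recall that a uniform point on the sphere of radius $r_e$ in $\R^n\times\R^2$ has its first component $x_e$ uniform in the ball of radius $r_e$. Given $x_e$, its second component is uniform on the circle of radius $\rho_e(x)\coloneqq(r_e^2-|x_e|^2)^{1/2}$. Consequently,
\[
 \lambda^n_T(r)\prod_{e\in T}(\omega_nr_e^n)=\int_{\{|x_e|<r_e\text{ for all }e\in E\}}\lambda^0_T(\rho(x))\,dx.
\]
Sum over $T$ and apply (i).

For (iii), start at $r$ and follow the path given by $v_e=1-w_e$. Then $\dot w_e=nw_e(1-w_e)$, so the path exists for all $s\ge0$ and converges to $a^{1/n}$. Along it, $H_C(v,x)=-H_C(w,x)$. Every integrand in \eqref{EqDerivative} is therefore nonpositive, and $\Phi^\chi(a^{1/n})\le\Phi^\chi(r)$. Let $\eta\to0$.
\end{proof}

\subsection{Adding one dimension}

The second inequality rests on a weighted count of the vertices of a polytope. Define $b_e\in\R^k$ by $\langle b_e,h\rangle=h_e$ for $h\in\R^k$. For every $T$, the vectors $(b_e)_{e\in T}$ have determinant $\pm1$.

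Consider nondegenerate compact intervals $I=(I_e)_{e\in E}$. For a spanning tree $T$ and $\sigma\in\{-1,1\}^T$, let $h^{T,\sigma}\in\R^k$ be the point whose coordinate $h_e$, $e\in T$, is the upper endpoint of $I_e$ if $\sigma_e=1$ and the lower endpoint otherwise. Call $(T,\sigma)$ \textit{active} if $h^{T,\sigma}_f$ lies in the interior of $I_f$ for all $f\notin T$. For $c\in(0,\infty)^E$, set
\[
 Z(I,c)\coloneqq\sum_{(T,\sigma)\text{ active}}\ \prod_{e\in T}\frac1{c_e},
 \qquad Q(c)\coloneqq\conv\{\pm b_e/c_e:e\in E\}.
\]

\begin{lemma}\label{LemPolytope}
For all $I$ and $c$, we have $Z(I,c)\le k!\vol Q(c)$. Equality holds if $I_e=[-c_e,c_e]$ for all $e$ and no $h_f^{T,\sigma}$ with $f\notin T$ is an endpoint of $I_f$.
\end{lemma}

\begin{proof}
Let $P\coloneqq\{h\in\R^k:h_e\in I_e\text{ for all }e\}$. An active pair $(T,\sigma)$ gives a vertex of $P$ whose normal cone is generated by $(\sigma_eb_e)_{e\in T}$. Distinct active pairs give distinct vertices, since they have different tight constraints. Their normal cones therefore have disjoint interiors. It follows that the simplices
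\[
 \conv\bigl(\{0\}\cup\{\sigma_eb_e/c_e:e\in T\}\bigr),\qquad(T,\sigma)\text{ active},
\]
have disjoint interiors. They lie in $Q(c)$ and have volumes $(k!\,c^T)^{-1}$. This proves the inequality.

Under the additional assumptions, $P$ is the polar of $Q(c)$, and every vertex of $P$ comes from an active pair. The simplices are then the cones over all facets of $Q(c)$, so they fill $Q(c)$.
\end{proof}

\begin{proposition}\label{PropStep}
Let $n\ge1$, and let $g_e:\R\to[0,\infty)$ be integrable with $a_e\coloneqq\int g_e>0$. There are continuous functions $\rho_e:\R\to[0,\infty)$, with $\rho_e>0$ almost everywhere on $\{g_e>0\}$, such that
\begin{equation}\label{EqStep}
 \sum_T\int_\Omega\lambda^{n-1}_T\bigl((\rho_e(h_e))_{e\in E}\bigr)\prod_{e\in T}g_e(h_e)\,dh\le\Phi_n(a^{1/n},a),
\end{equation}
where $\Omega\coloneqq\{h\in\R^k:\rho_e(h_e)>0\text{ for all }e\in E\}$.
\end{proposition}

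\begin{proof}
Set $r_e\coloneqq a_e^{1/n}$. Let $\nu_e$ be the law of the last coordinate of a uniform point on the sphere of radius $r_e$ in $\R^{n+1}\times\R$. Its distribution function is a homeomorphism from $[-r_e,r_e]$ to $[0,1]$. Hence there is a continuous nondecreasing map $u_e:\R\to[-r_e,r_e]$, with limits $\pm r_e$ at $\pm\infty$, which transports $a_e^{-1}g_e(s)\,ds$ to $\nu_e$. For $|z|<r_e$ define
\[
 q_e(z)\coloneqq\min\{s:u_e(s)\ge z\}.
\]
Then $q_e$ is strictly increasing, $u_e(q_e(z))=z$, and $q_e$ transports $\nu_e$ back to $a_e^{-1}g_e(s)\,ds$. We choose
\[
 \rho_e\coloneqq(r_e^2-u_e^2)^{1/2}.
\]
This function has the required positivity because $\nu_e$ has no atoms.

Fix $T$. For $e\in T$, let $(\xi_e,z_e)\in\R^{n+1}\times\R$ be independent and uniform on the spheres of radii $r_e$, and put $h_e\coloneqq q_e(z_e)$. These coordinates determine $\xi\in(\R^{n+1})^k$ and $h\in\R^k$. The vector $h$ has density $\prod_{e\in T}g_e(h_e)/a_e$. Given $h$, the $\xi_e$ with $e\in T$ are independent and uniform on spheres of radii $\rho_e(h_e)$. By Definition~\ref{DefWeights} and the absence of ties, the term indexed by $T$ in \eqref{EqStep} equals
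\begin{equation}\label{EqTerm}
 a^T\,\Prob\bigl(|\xi_f|^2+u_f(h_f)^2<r_f^2\text{ for all }f\notin T\bigr).
\end{equation}

We now condition on $\xi$ instead. Let $D\coloneqq\{\xi:|\xi_e|<r_e\text{ for all }e\in E\}$, and on $D$ put $c_e\coloneqq(r_e^2-|\xi_e|^2)^{1/2}$. The event in \eqref{EqTerm} implies $\xi\in D$ almost surely. Writing the sphere as two graphs over a ball, the law of $(\xi_e,z_e)$ is
\[
 \frac{\kappa}{r_e^n\,c_e}\,d\xi_e\,(\delta_{c_e}+\delta_{-c_e})(dz_e),
\]
where $1/\kappa$ is the area of the unit sphere in $\R^{n+2}$. The factors $r_e^n$ cancel against $a^T$.

Set $I_e(\xi)\coloneqq[q_e(-c_e),q_e(c_e)]$. If $z_e=\sigma_ec_e$ for $e\in T$, then $h$ is the point $h^{T,\sigma}$ for these intervals. The event in \eqref{EqTerm} says that $|u_f(h_f)|<c_f$ for $f\notin T$. By monotonicity of $u_f$, this places $h_f$ in the interior of $I_f(\xi)$, so $(T,\sigma)$ is active. Summing over $T$ and using Lemma~\ref{LemPolytope}, we bound the left side of \eqref{EqStep} by
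\begin{equation}\label{EqPolar}
 \kappa^k\int_DZ\bigl(I(\xi),c(\xi)\bigr)\,d\xi\le\kappa^k\,k!\int_D\vol Q(c(\xi))\,d\xi.
\end{equation}

Finally, repeat the calculation following \eqref{EqTerm} with every $u_e$ and $q_e$ replaced by the identity. Expression \eqref{EqTerm} becomes $a^T\lambda^n_T(r)$. The intervals become $[-c_e,c_e]$, and the event is exactly that $(T,\sigma)$ is active. By the absence of ties, the equality case of Lemma~\ref{LemPolytope} applies for almost every $\xi\in D$. Hence the right side of \eqref{EqPolar} equals $\sum_Ta^T\lambda_T^n(r)=\Phi_n(a^{1/n},a)$.
\end{proof}

\section{Proof of the Tree-Graph Inequality}\label{SectionProof}

We first treat a group acting on itself, and then average over the orbits of a general action.

\subsection{Admissible groups}

For a unimodular group $\Gamma$ and measurable functions $\phi_e:\Gamma\to[0,\infty)$, write
\[
 \Lambda^\Gamma_F(\phi)\coloneqq\int_{\Gamma^k}\prod_{e=(i,j)\in E}\phi_e(\gamma_i^{-1}\gamma_j)\,d\gamma_1\cdots d\gamma_k,\qquad\gamma_0\coloneqq1.
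\]
Integrating out the leaves of a tree one at a time gives
\begin{equation}\label{EqTree}
 \Lambda_T^\Gamma(\phi)=\prod_{e\in T}\int_\Gamma\phi_e .
\end{equation}

\begin{proposition}\label{PropGroup}
Let $\Gamma$ be admissible and $n=n(\Gamma)$. For all measurable $\phi_e:\Gamma\to[0,1]$ and all $r\in(0,\infty)^E$,
\[
 \Lambda^\Gamma_F(\phi)\le\sum_T\lambda^n_T(r)\,\Lambda^\Gamma_T(\phi).
\]
\end{proposition}

\begin{proof}
Put $a_e\coloneqq\int\phi_e$. By monotone convergence we may assume that all $a_e$ are finite. We have $\Lambda^\Gamma_F(\phi)\le a^T$ for every $T$, and every edge lies in some spanning tree. Hence we may also assume that all $a_e$ are positive.

We use induction on $\dim\Gamma$. For the trivial group, the claim follows from $\Lambda^\Gamma_F(\phi)\le a^T$ and Proposition~\ref{PropVariational}(i).

A nontrivial $\Gamma$ has a closed connected normal subgroup $H$ of smaller dimension such that $B\coloneqq\Gamma/H$ is compact or isomorphic to $\R$. Indeed, if $\Gamma$ is not solvable, take $H=\Rad\Gamma$. If it is solvable, it has a nontrivial continuous homomorphism to the circle. Take $H$ to be the identity component of the kernel, so that $B$ is connected and one-dimensional.

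Both $\Gamma$ and $B$ are unimodular, so their adjoint actions have determinant one. The same is then true of the action of $\Gamma$ on the Lie algebra of $H$. Thus conjugation by $\Gamma$ preserves Haar measure on $H$. In particular, $H$ is unimodular. It is also solvable, and hence admissible.

Choose a Borel section $\tau:B\to\Gamma$ that preserves the identity. Normalise the Haar measures so that $(y,h)\mapsto y\tau(h)$ is a measure-preserving bijection from $H\times B$ to $\Gamma$. Define
\[
 g_e(h)\coloneqq\int_H\phi_e(y\tau(h))\,dy,\qquad\text{so that}\quad\int_Bg_e=a_e.
\]
For $h\in B^k$, with $h_0$ the identity, and for $e=(i,j)$, put $\phi^h_e(y)\coloneqq\phi_e(\tau(h_i)^{-1}y\,\tau(h_j))$. Fubini's theorem and the invariance of Haar measure on $H$ under conjugation and translation give
\begin{equation}\label{EqFibres}
 \Lambda_F^\Gamma(\phi)=\int_{B^k}\Lambda^H_F(\phi^h)\,dh,
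 \qquad\int_H\phi^h_e=g_e(h_i^{-1}h_j).
\end{equation}

Suppose that $B$ is compact. Then $n(H)=n$ by \eqref{EqAdditive}. Apply the induction hypothesis with the radii $r$ to each $\phi^h$. Using \eqref{EqTree} on $H$ and then on $B$, we obtain
\[
 \Lambda_F^\Gamma(\phi)\le\sum_T\lambda^n_T(r)\,\Lambda^B_T(g)=\Phi_n(r,a).
\]

Suppose now that $B=\R$. Then $n(H)=n-1$. Take the functions $\rho_e$ and the set $\Omega$ from Proposition~\ref{PropStep}. For almost every $h\notin\Omega$, some $g_e(h_e)$ vanishes, and so $\Lambda_F^H(\phi^h)=0$. For $h\in\Omega$, apply the induction hypothesis with the radii $\rho_e(h_e)$. Then \eqref{EqFibres}, Proposition~\ref{PropStep} and Proposition~\ref{PropVariational}(iii) yield
\[
 \Lambda_F^\Gamma(\phi)\le\Phi_n(a^{1/n},a)\le\Phi_n(r,a).
\]
In both cases, \eqref{EqTree} identifies $\Phi_n(r,a)$ with the required sum.
\end{proof}

\subsection{General latent spaces}

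\begin{proof}[Proof of Theorem~\ref{ThmMain}]
Let $\psi$ be as in Definition~\ref{DefAdmissible}, and put $m(dy)\coloneqq\psi(y)\mu(dy)$. For measurable $J\ge0$, the invariance of $\mu$ and the unimodularity of $\Gamma$ give
\[
 \int_S\int_\Gamma J(\gamma y)\,d\gamma\,m(dy)
 =\int_SJ(y)\int_\Gamma\psi(\gamma^{-1}y)\,d\gamma\,\mu(dy)=\int_SJ\,d\mu.
\]
We may therefore substitute $x_i=\gamma_iy_i$, $1\le i\le k$, in the definition of $t_x(F,W)$. Set $y_0\coloneqq x$ and $\phi_e^y(\gamma)\coloneqq W_e(y_i,\gamma y_j)$ for $e=(i,j)$. Since the kernels are invariant,
\[
 t_x(F,W)=\int_{S^k}\Lambda_F^\Gamma(\phi^y)\,m^{\otimes k}(dy).
\]
The same identity holds with $T$ in place of $F$. Integrating Proposition~\ref{PropGroup} over $y$ proves the inequality. The equality statement is Proposition~\ref{PropVariational}(ii), or (i) if $n=0$.
\end{proof}

We record two consequences. For a nonnegative function $\phi$ whose positive superlevel sets have finite measure, let $\phi^*$ be the radially nonincreasing function on $\R^n$ whose superlevel sets have the same measures.

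\begin{corollary}\label{CorRearrangement}
Let $G$ be a unimodular second countable locally compact group with a closed admissible subgroup of noncompact dimension $n\ge1$. For such functions $\phi_e$ on $G$,
\[
 \Lambda_F^G(\phi)\le\Lambda_F^{\R^n}(\phi^*).
\]
\end{corollary}

\begin{proof}
By the layer-cake formula, it suffices to consider indicators of sets with finite positive measures $a_e$. Apply Theorem~\ref{ThmMain} with $S=G$, with $W_e(x,y)=\phi_e(x^{-1}y)$, and with $\omega_nr_e^n=a_e$. By \eqref{EqTree} and Proposition~\ref{PropVariational}(ii), the resulting bound is $\Lambda_F^{\R^n}(\phi^*)$.
\end{proof}

\begin{corollary}\label{CorDimension}
If $F$ contains a cycle, then $1=\bp_0(F)>\bp_1(F)>\bp_2(F)>\cdots$.
\end{corollary}

\begin{proof}
Let $n\ge0$, and slice the unit ball of $\R^{n+1}$ by translates of $\R^n$. Let $g(s)$ be the volume of the slice at height $s$, and let $\phi_e^h$ be the indicator of the slice at height $h_e$. Proposition~\ref{PropGroup} gives
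\[
 \Lambda^{\R^n}_F(\phi^h)\le\sum_T\lambda_T^n\prod_{e\in T}g(h_e),\qquad h\in\R^k.
\]
The two sides integrate to $\omega_{n+1}^k\bp_{n+1}(F)$ and $\omega_{n+1}^k\bp_n(F)$.

Since $\bp_n(F)>0$, some $T$ has $\lambda^n_T>0$. Choose $f\notin T$. Its endpoints are at distance at least two in $T$. Hence there is a nonempty open set of $h$ on which $|h_f|>1$ and $|h_e|<1$ for all $e\in T$. On this set the left side vanishes and the right side is positive.
\end{proof}

\section{Graph Processes on Riemannian Manifolds}\label{SectionManifolds}

Let $M$ be a connected noncompact homogeneous Riemannian manifold with volume measure $\mu$. Let $G$ be a closed connected transitive group of isometries, and put $n\coloneqq n(G)$. The stabiliser $K_0$ of a point lies in a maximal compact subgroup $K$, so $M$ is diffeomorphic to $\R^n\times K/K_0$. Thus $n\ge1$, and $n=\dim M$ if $M$ is contractible.

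For an invariant connection kernel $W$, the integral $V\coloneqq\int_MW(x,y)\,\mu(dy)$ does not depend on $x$. We assume $0<V<\infty$. At vertex density $\delta$, a typical vertex then has degree law $\operatorname{Poisson}(\delta V)$. The \textit{normalised density} of $F$ is
\[
 p(F,W)\coloneqq t_x(F,W)/V^k.
\]
For the triangle $K_3$ and a threshold kernel, this is the clustering tendency of \citet{RW}. Let $p^*(F)$ be the supremum of $p(F,W)$ over all invariant connection kernels with $0<V<\infty$.

\begin{theorem}[Extremality of Gilbert's graph]\label{ThmManifold}
In this setting, the following hold for every connected graph $F$.
\begin{enumerate}[label=(\roman*)]
\item If $G$ is amenable and unimodular, then $p^*(F)=\bp_n(F)$.
\item If $G/\Rad G$ has finite centre, then $\bp_n(F)\le p^*(F)\le\bp_{n-1}(F)$.
\end{enumerate}
In both cases, one family of kernels approaches $\bp_n(F)$ for all $F$.
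\end{theorem}

\begin{proof}
Integrating out leaves gives $t_x(T,W)=V^k$. Theorem~\ref{ThmMain}, with all radii equal to one, therefore shows that
\begin{equation}\label{EqSubgroup}
 p^*(F)\le\bp_{n(\Gamma)}(F)
\end{equation}
for every closed admissible subgroup $\Gamma$ of $G$. For (i), take $\Gamma=G$.

For (ii), let $L$ be the inverse image in $G$ of the solvable factor $AN$ in an Iwasawa decomposition of $G/\Rad G$. Since the centre is finite, $n(G/\Rad G)=\dim AN=n(AN)$. The group $L$ is closed, connected and solvable, and $n(L)=n$ by \eqref{EqAdditive}. Let $\Gamma$ be the kernel of its modular function. Then $\Gamma$ is unimodular, and $L/\Gamma$ is trivial or isomorphic to $\R$. This quotient is simply connected, so $\Gamma$ is connected. Hence $\Gamma$ is admissible and $n(\Gamma)\ge n-1$. The upper bound follows from \eqref{EqSubgroup} and Corollary~\ref{CorDimension}; if $F$ is a tree, all the quantities equal one.

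For the lower bounds, give the $n$-dimensional manifold $M'\coloneqq G/K$ an invariant Riemannian metric with distance $d'$. The projection $\pi:M\to M'$ is proper and equivariant, so it maps $\mu$ to a constant multiple of the volume of $M'$. The kernel
\[
 W_t(x,y)\coloneqq\mathbf 1\{d'(\pi x,\pi y)\le t\}
\]
thus has the same normalised densities as the threshold kernel on $M'$. Every copy of $F$ projects into the ball of radius $kt$ about its root. As $t\to0$, normal coordinates on this ball distort distances and volumes by factors tending to one. It follows that $p(F,W_t)\to\bp_n(F)$.
\end{proof}

The theorem controls all moments of the local counts, as well as their means.

\begin{corollary}\label{CorMoments}
Suppose that $G$ is amenable and unimodular, and consider a Poisson graph process on $M$ with intensity $\delta\mu$ and an invariant kernel with $0<V<\infty$. For connected rooted graphs $F_1,\dots,F_\ell$, the moment $\E[N_x(F_1)\cdots N_x(F_\ell)]$ is at most its value in Gilbert's graph on $\R^n$ with the same degree law.
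\end{corollary}

\begin{proof}
Sort the tuples of embeddings according to which vertices have the same image. This writes $N_x(F_1)\cdots N_x(F_\ell)$ as a finite sum of terms $N_x(F')$. Each $F'$ is a connected rooted graph obtained by gluing, and the list of terms does not depend on the model. By \eqref{EqMecke} and Theorem~\ref{ThmManifold}(i), a term with $k'+1$ vertices has mean at most $(\delta V)^{k'}\bp_n(F')$. This is its mean in Gilbert's graph.
\end{proof}

There is also a consequence for the local graphons of \citet{RW}. The graphon of a bounded window $A$ of positive volume is obtained by sampling vertices uniformly from $A$. Its homomorphism density for $F$ is $\mu(A)^{-k-1}\int_{A^{k+1}}\prod_{(i,j)\in E}W(x_i,x_j)\,d\mu^{\otimes(k+1)}$. In case (i), this is at most $\bp_n(F)(V/\mu(A))^k$, whatever the shape of the window.

\section{Applications}\label{SectionApplications}

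For the triangle, the event in Definition~\ref{DefWeights} is that two uniform directions in $\R^{n+2}$ make an angle of at most $\pi/3$. Hence
\[
 \bp_n(K_3)=3\,\frac{\int_0^{\pi/3}\sin^n\theta\,d\theta}{\int_0^{\pi}\sin^n\theta\,d\theta}.
\]
For $n=1,2,3$ this gives the familiar values $3/4$, $1-3\sqrt3/(4\pi)$ and $15/32$.

\subsection{Euclidean space}\label{SubsectionEuclid}

Many network models give each point of a stationary Poisson process on $\R^n$ an independent mark, such as a weight, an age or a random shape. The latent space is then $S=\R^n\times Y$, and $\mu$ is the product of Lebesgue measure and the law of the mark. Let $t(F,W)$ be the average of $t_{(0,y)}(F,W)$ over the mark $y$. For a translation-invariant kernel, this average does not depend on which vertex of $F$ is the root.

Write $C_\ell$ and $P_\ell$ for the cycle and the path on $\ell\ge3$ vertices.

\begin{corollary}\label{CorMarks}
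For every translation-invariant connection kernel on $\R^n\times Y$ and every mark distribution,
\[
 t(F,W)\le\sum_T\lambda^n_T\,t(T,W),
 \qquad\text{and in particular}\qquad
 t(C_\ell,W)\le\bp_n(C_\ell)\,t(P_\ell,W).
\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{ThmMain} with $\Gamma=\R^n$ and average over the mark of the root. Every spanning tree of $C_\ell$ is a copy of $P_\ell$.
\end{proof}

When $0<t(P_3,W)<\infty$, the ratio $t(C_3,W)/t(P_3,W)$ is the \textit{transitivity}, the proportion of paths of length two that are closed. No model in this class with $n\ge1$ has transitivity above $3/4$. A transitivity above $15/32$ forces $n\le2$, regardless of the kernel and the degree distribution. Each other graph with a cycle gives a further constraint on $n$.

The same argument applies to hard particles. Let $A\subset\R^n$ be compact with nonempty interior. Take $S$ to be the group of orientation-preserving rigid motions, with uniformly distributed rotations, and let $W(x,y)=\mathbf 1\{xA\cap yA\ne\emptyset\}$. Up to sign, $t_x(F,W)$ is the Mayer integral of $F$. The integral $V=\int W(x,y)\,\mu(dy)$ is constant and equals twice the second virial coefficient $B_2$. Theorem~\ref{ThmMain} gives
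\[
 t_x(F,W)\le\bp_n(F)\,(2B_2)^k,
\]
with equality when $A$ is a ball.

\subsection{Hyperbolic space and other geometries}

For $M=\Hyp^d$, $d\ge2$, the connected isometry group is not amenable. Theorem~\ref{ThmManifold}(ii) applies, the relevant subgroup being the group $\R^{d-1}$ of translations along horospheres. It shows that $p(F,W)\le\bp_{d-1}(F)$ for every distance-based kernel with $0<V<\infty$, uniformly in the curvature.

Table~\ref{TableThurston} lists the conclusions for the seven noncompact Thurston geometries. The spaces $\mathrm{Nil}$ and $\mathrm{Sol}$ have sectional curvatures of both signs, yet they obey the Euclidean bound for every subgraph. The space $S^2\times\R$ shows that the noncompact dimension cannot be replaced by the dimension of the manifold.

\begin{table}[ht]
\centering
\begin{tabular}{@{}lcl@{}}
\toprule
Latent space & $n$ & Supremum of the normalised density \\
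\midrule
$\R^3$, $\mathrm{Nil}$, $\mathrm{Sol}$ & $3$ & $p^*(F)=\bp_3(F)$\\
$S^2\times\R$ & $1$ & $p^*(F)=\bp_1(F)$\\
$\Hyp^3$, $\Hyp^2\times\R$, $\widetilde{\mathrm{SL}}_2(\R)$ & $3$ & $\bp_3(F)\le p^*(F)\le\bp_2(F)$\\
\bottomrule
\end{tabular}
\caption{Theorem~\ref{ThmManifold}, with $G$ the identity component of the isometry group.}
\label{TableThurston}
\end{table}

\section{Conclusion}

Invariance under a proper action of an admissible group bounds every connected subgraph density by tree densities, with weights that depend on the group only through its noncompact dimension. On homogeneous manifolds with an admissible transitive isometry group, this identifies the supremum of all normalised subgraph densities with those of Gilbert's graph.

Two questions are not settled here. The first is whether $p^*(F)=\bp_n(F)$ for all $F$ on every noncompact homogeneous manifold, including hyperbolic space. Our induction needs the mass of a fibre in \eqref{EqFibres} to depend only on the relative position of the two cosets, and this fails in the direction of a nontrivial modular function. The second is to describe all cases of equality in Theorem~\ref{ThmMain}.

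\end{document}
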